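# The Resolution Limit of Adaptive Weights Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Weights Clustering (AWC) searches for holes in a density by comparing the mass of the overlap of two balls with the mass of their union. Between two flat clusters it finds a hole of relative depth $\sqrt{\log n/n}$. We show that this sensitivity does not extend to clusters with a non-constant density. In every dimension $p\ge2$ we construct a smooth density on the unit ball with two clusters at a distance of order $\ell$, separated by a hole of depth of order $\ell^{4/(p+3)}$, for which the "no gap" hypothesis holds for every pair of balls inside the support. The exponent is exact. For densities bounded away from zero and infinity, deterministic geometric radii running from $n^{-1/p}$ to a fixed scale, and a threshold $\lambda\gtrsim\log n$, the smallest depth that forces AWC to remove a connection away from the boundary is of order
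$$\ell^{4/(p+3)}+\sqrt{\lambda/(n\ell^p)}.$$
The first term does not decrease with the sample size. The proofs rest on an exact formula for the gap coefficient. The formula also gives propagation, away from the boundary, for concave densities in any dimension.

*AMS Subject Classification:* Primary 62H30. Secondary 62G10, 35J60.

## 1 Introduction

A nonparametric clustering method should keep a homogeneous region together and separate regions that have a valley of the density between them. *Level set* methods take the components of $\{f\ge t\}$ as the clusters. Hartigan (1981) showed that single linkage recovers these components on the line but not in higher dimension. The robust version of Chaudhuri, Dasgupta, Kpotufe and von Luxburg (2014) works in any dimension $p$. At a density level of order one, it separates clusters of size $\ell$ across a hole of relative depth $\varepsilon$ once $n\ell^p\varepsilon^2\gtrsim\log n$.

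*Adaptive Weights Clustering* was introduced by Efimov, Adamyan and Spokoiny (2017), cited below as EAS. It builds on the propagation-separation idea of Polzehl and Spokoiny (2006) and uses no density level. Two points stay connected unless the overlap of the balls around them holds a significantly smaller share of the data than of the volume.

EAS prove propagation for linear densities and for concave densities on the line. They also prove separation at depth $\sqrt{\log n/n}$, which is optimal up to the logarithm, when the density is high everywhere outside the hole. Besold and Spokoiny (2019) obtain finite sample results for data near a manifold. Their separation theorem requires the mean density over the balls around a cluster point to exceed the density in the hole.

These assumptions do not cover the usual way in which two modes of a smooth density meet, namely at a saddle. There the density is convex along the line joining the modes and concave across it. The union of two balls is both longer and wider than their overlap, so the two curvatures enter the test with opposite signs. This paper determines how deep a hole this cancellation can hide. All results concern the Euclidean distance, deterministic radii, and tests that are not influenced by the boundary of the support. Our contributions are the following.

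1. We give an exact formula for the population version of the test. It shows that every concave function satisfies the "no gap" hypothesis at all scales, and so does the non-concave cusp $-|x|^{4/(p+3)}$. No smaller exponent has this property.
2. For two points at distance $2\ell\le1$, placed symmetrically in the unit ball, the deepest invisible hole between them has relative depth between $\frac18\ell^{4/(p+3)}$ and $2\ell^{4/(p+3)}$, for every $p\ge2$.
3. For densities bounded away from zero and infinity we find, up to constants, the depth at which AWC with geometric radii starts to remove connections. Even for the most favourable $\ell$, no depth below order $(\log n/n)^{4/(p^2+3p+8)}$ is guaranteed to be noticed. In the plane this is $(\log n/n)^{2/9}$.

At small scales the test turns out to measure $\Delta f+(p+2)\lambda_{\max}(\nabla^2f)$. This is the dominative Laplacian of Brustad (2017) with index $p+4$, and our cusp is its fundamental solution. Superposition of fundamental solutions goes back to Crandall and Zhang (2003), and Brustad showed that a concave term may be added. Brustad, Lindqvist and Manfredi (2018) approximate the operator by an averaging rule. These results concern the differential inequality. AWC requires an inequality between two integrals at every finite radius, which is what our formula supplies.

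Section 2 recalls the procedure. Section 3 states the results, and Section 4 gives two examples. The proofs are in Section 5, except for a regularity estimate proved in the Appendix.

## 2 Clustering by adaptive weights

Let $X_1,\dots,X_n$, $n\ge3$, be i.i.d. with a density $f$ that vanishes outside an open set $V\subset\mathbb R^p$. We write $B(x,h)$ for the closed ball and $|A|$ for the volume of a set. Throughout,
$$\beta=\frac4{p+3}.$$

### 2.1 The hypothesis of "no gap"

For $0<|x-y|<2h$, let $I=B(x,h)\cap B(y,h)$ and $U=B(x,h)\cup B(y,h)$. The *gap coefficient* is $\theta=\int_If\big/\int_Uf$. The null hypothesis is $\theta\ge q$, where $q=|I|/|U|$. Define
$$\Gamma_hf(x,y)=\frac1{|U|}\int_Uf-\frac1{|I|}\int_If .$$
Then $\theta\ge q$ is equivalent to $\Gamma_hf(x,y)\le0$. We call a locally integrable function *gap-free on $V$* if this inequality holds whenever $U\subset V$. Gap-free functions form a convex cone, which is closed under locally uniform limits. Mollification preserves the property on the correspondingly smaller set.

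### 2.2 The procedure

Fix a threshold $\lambda>0$ and radii $h_0<\dots<h_K$ with $K\ge1$ and $h_k<2h_{k-1}$. Start from $w_{ij}^{(0)}=\mathbf 1(|X_i-X_j|\le h_0)$. At step $k$, write $B_i=B(X_i,h_{k-1})$. For $i\neq j$ with $|X_i-X_j|\le h_k$, compute
$$N_\wedge=\sum_{m\ne i,j}w^{(k-1)}_{im}w^{(k-1)}_{jm},$$
$$N_\vee=N_\wedge+\sum_{m\ne i,j}\Big\{w^{(k-1)}_{im}\mathbf 1(X_m\notin B_j)+w^{(k-1)}_{jm}\mathbf 1(X_m\notin B_i)\Big\}.$$
Let $\tilde\theta=N_\wedge/N_\vee$, let $q$ be the volume ratio for $B_i,B_j$, and let $\mathcal K$ be the Kullback–Leibler divergence between Bernoulli laws. The test statistic is
$$T^{(k)}_{ij}=N_\vee\,\mathcal K(\tilde\theta,q)\,\big\{\mathbf 1(\tilde\theta\le q)-\mathbf 1(\tilde\theta>q)\big\},$$
with $T^{(k)}_{ij}=0$ if $N_\vee=0$. The new weights are
$$w^{(k)}_{ij}=\mathbf 1(|X_i-X_j|\le h_k)\,\mathbf 1(T^{(k)}_{ij}\le\lambda).$$

This is the update rule of EAS. Their implementation selects the radii and the initial neighbourhoods from the data. As in Besold and Spokoiny (2019), we use deterministic radii and a common initial radius.

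### 2.3 Interior pairs and cuts

Near the boundary of the support, even a linear density can violate the null hypothesis. For $f(x)=2x$ on $(0,1)$ and centres $0$ and $h\le1/2$, one has $\theta=1/4<1/3=q$. Such a rejection says nothing about holes, so we set the boundary aside.

A pair $(i,j)$ is *interior at step $k$* if both points are farther than $h_0+\dots+h_{k-1}$ from $\mathbb R^p\setminus V$. A *cut* is an interior pair with $|X_i-X_j|\le h_k$ and $w_{ij}^{(k)}=0$. We denote by $\mathsf{Cut}$ the event that a cut occurs at some step.

## 3 Propagation and separation properties

### 3.1 Propagation beyond concave densities

**Theorem 3.1.** *Let $p\ge1$ and let $V$ be open and convex. Every function of the form*
$$g(x)-\sum_{m=1}^Ma_m\big(|x-z_m|^2+s_m^2\big)^{\beta/2},$$
*with $g$ concave on $V$, $a_m,s_m\ge0$ and $z_m\in\mathbb R^p$, is gap-free on $V$. If the data density is gap-free on $V$, then*
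$$\mathbb P(\mathsf{Cut})\le Kn^2e^{-\lambda}.$$

For $p=1$ we have $\beta=1$, and all these functions are concave. For $p\ge2$ we have $\beta\le4/5$. Each term with $a_m>0$, $s_m=0$ and $z_m\in V$ then produces a strict local maximum at $z_m$. Hence a gap-free density can have any finite number of modes.

The next result shows how deep the valleys between the modes can be. Fix a unit vector $e$. Let $\varepsilon_p(\ell)$ be the supremum of those $\varepsilon$ for which some continuous gap-free function $f\ge0$ on the open unit ball satisfies
$$f(\pm\ell e)\ge1,\qquad f(x)\le1-\varepsilon\ \text{ whenever }\langle x,e\rangle=0 .$$

**Theorem 3.2.** *Let $p\ge2$. If $f\ge0$ is continuous and gap-free on the open ball with centre $x$ and radius $R$, then on this ball*
$$f(y)\ge f(x)\big\{1-(|y-x|/R)^\beta\big\}.\tag{3.1}$$
*Moreover, for $0<\ell\le1/2$,*
$$\tfrac18\,\ell^\beta\le\varepsilon_p(\ell)\le2\,\ell^\beta,$$
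*and $\varepsilon_p(\ell)\to1$ as $p\to\infty$ with $\ell$ fixed.*

The function $1-|y|^\beta$ gives equality in (3.1) on the unit ball. The function $1-|y|^\alpha$ violates (3.1) for $0<\alpha<\beta$, so the exponent in Theorem 3.1 cannot be lowered.

### 3.2 The smallest detectable hole

Now let $V$ be the open unit ball, and let $0<\ell\le1/4$ and $0<\varepsilon\le1/2$. The class $\mathcal F(\ell,\varepsilon)$ consists of the densities with $1/2\le|V|f\le2$ on $V$ such that, for some unit vector $e$ and some level $f_1$,
$$f\ge f_1\ \text{ on }\ \mathcal C_\pm=B(\pm\ell e,\ell/10),\qquad f\le(1-\varepsilon)f_1\ \text{ on }\ G=\{x:|\langle x,e\rangle|\le\ell/10\}.$$
The hole $G$ runs across the whole support, so $\mathcal C_+$ and $\mathcal C_-$ lie in different components of $\{f\ge f_1\}$. Put
$$\varepsilon^*=\ell^{\beta}+\sqrt{\frac{\lambda}{n\ell^p}} .$$
We begin with the lower bound.

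**Theorem 3.3.** *For every $p\ge2$ there is $c=c(p)>0$ such that the following holds for all $0<\ell\le1/4$.*

1. *The class $\mathcal F(\ell,c\ell^\beta)$ contains a density that is smooth and gap-free on $V$. For this one density, $\mathbb P(\mathsf{Cut})\le Kn^2e^{-\lambda}$ for every $n$, every $\lambda$ and every choice of radii.*
2. *If $\lambda\ge4\log(Kn^2)$ and $\varepsilon\le\min(c\,\varepsilon^*,1/2)$, then $\mathbb P(\mathsf{Cut})\le1/n$ for some $f\in\mathcal F(\ell,\varepsilon)$.*

Suppose in addition that $h_0+\dots+h_{K-1}\le1/2$ and $h_K\ge3\ell$. Outside the event $\mathsf{Cut}$, any two sample points of $\mathcal C_+\cup\mathcal C_-$ then have final weight one, so the output of AWC merges the two clusters.

The matching upper bound shows that no construction can hide a substantially deeper hole.

**Theorem 3.4.** *Let $p\ge2$, $1<b<2$ and $\bar h>0$. Let $h_k=b^kh_0$ with $h_0\le n^{-1/p}$ and $h_K\ge\bar h$, and let $\lambda\ge4\log(Kn^2)$. There is $C=C(p,b,\bar h)$ such that, if $\varepsilon\ge C\varepsilon^*$, then*
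$$\mathbb P(\mathsf{Cut})\ge1-1/n\qquad\text{for every }f\in\mathcal F(\ell,\varepsilon).$$

Theorem 3.4 asserts that a cut occurs. It does not assert that all connections between $\mathcal C_+$ and $\mathcal C_-$ disappear.

The second term of $\varepsilon^*$ is the usual cost of sampling. For $\lambda\asymp\log n$, a depth of that order already lets the method of Chaudhuri et al. (2014) separate the balls $B(\pm\ell e,\ell/20)$ with any fixed confidence. The first term is therefore a limitation of the test of "no gap" and is not inherent in the problem. Minimizing over $\ell$ gives, for $\lambda\le n$,
$$\min_\ell\varepsilon^*\asymp(\lambda/n)^{\beta/(2\beta+p)}=(\lambda/n)^{4/(p^2+3p+8)}.$$

There is no conflict with Theorem 3.3 of EAS, which assumes $f\ge f_1$ on all of $V\setminus G$. Our result shows that it is not enough to assume this on two clusters of fixed size.

## 4 Examples

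**A saddle in the plane.** On the rectangle $(-1,1)\times(-t,t)$, let $f$ be proportional to
$$u(x)=x_1^2-5x_2^2+6t^2 .$$
For every unit vector $e$ we have $\Delta u+4\partial_e^2u=-8+8e_1^2-40e_2^2\le0$. Since $u$ is quadratic, Lemma 5.1 below shows that it is gap-free. Each half of the rectangle carries half of the mass. On the dividing line $u\le6t^2$, while $u\ge1$ at both ends. Thus an elongated support can hide an almost empty hole between two heavy clusters from all tests whose balls lie inside it. Only radii below $t$ give such tests.

**One Gaussian cluster.** The standard normal density $\phi$ is concave on the unit ball, and so it is gap-free there. In the radial direction $e$,
$$\Delta\phi+(p+2)\partial_e^2\phi=\big\{(p+3)|x|^2-2p-2\big\}\phi .$$
By (5.3) below, the largest centred ball on which $\phi$ is gap-free has a radius between $1$ and $\sqrt{2-\beta}$. For $p=2$ the upper value is about $1.095$. This agrees with the central cluster of radius near one in the bivariate experiments of EAS, a case that their univariate concavity result does not cover.

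## 5 Proofs

For a unit vector $e$ and points $x\ne y$, define
$$L_eu=\Delta u+(p+2)\partial_e^2u,$$
$$\Lambda u(x,y)=\frac{\Delta u(x)+\Delta u(y)}2+(p+2)\frac{\langle\nabla u(x)-\nabla u(y),x-y\rangle}{|x-y|^2}.$$
Our main tool writes $\Gamma_h$ as a positive mixture of values of $\Lambda$. The idea is to deform the overlap into the union through spherical caps with a common rim.

**Lemma 5.1.** *Let $0<|v|<h$ and $U=B(z-v,h)\cup B(z+v,h)$. Let $\bar\xi$ be the mirror image of $\xi$ in the hyperplane $z+v^\perp$. There is a positive, absolutely continuous measure $\nu$ on $U$ such that, for every $u$ of class $C^2$ near $U$,*
$$\Gamma_hu(z-v,z+v)=\int_U\Lambda u(\xi,\bar\xi)\,d\nu(\xi).\tag{5.1}$$
*Its mass is $h^2\gamma(|v|/h)$, where $\gamma$ is continuous and positive on $(0,1)$.*

*Proof.* Take $z=0$ and $v=c_0e_1$ with $c_0>0$, and put $a^2=h^2-c_0^2$. Neither side of (5.1) changes when $u$ is replaced by its even part in $\xi_1$. So let $u$ be even in $\xi_1$. Then
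$$\Lambda u(\xi,\bar\xi)=\Delta u(\xi)+(p+2)\,\partial_1u(\xi)/\xi_1,$$
and this function is bounded on $U$.

For $c\le c_0$ put $R=R(c)=\sqrt{a^2+c^2}$ and
$$D_c=\{\xi_1>0,\ |\xi|^2-2c\xi_1\le a^2\}=\{\xi_1>0\}\cap B(ce_1,R).$$
The set $D_{c_0}$ is half of the union, and $D_{-c_0}$ is half of the overlap. Let $W(c)=\int_{D_c}u$ and $W_0(c)=|D_c|$. The left side of (5.1) is the increment of $W/W_0$ from $-c_0$ to $c_0$.

The spherical part $\Sigma_c$ of $\partial D_c$ has outer normal $\mathbf n=(\xi-ce_1)/R$. As $c$ grows, it moves with normal speed $\xi_1/R$. Hence $W'=R^{-1}\int_{\Sigma_c}\xi_1u$. In each use of the divergence theorem below, the flat part of the boundary contributes nothing because of a factor $\xi_1$. First,
$$R^2W'=\int_{D_c}\operatorname{div}\big\{\xi_1u\,(\xi-ce_1)\big\}.$$
Differentiating in $c$ gives
$$\begin{aligned}(R^2W')'&=-\int_{D_c}\partial_1(\xi_1u)+\int_{\Sigma_c}\frac{\xi_1}R\big\{p\,\xi_1u+R\,\mathbf n_1u+R\,\xi_1\partial_{\mathbf n}u\big\}\\&=\int_{\Sigma_c}\Big\{\frac pR\,\xi_1^2u+\xi_1^2\,\partial_{\mathbf n}u\Big\}.\end{aligned}$$
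In the first term of the last integral, replace one factor $\xi_1$ by $c+R\mathbf n_1$. This yields
$$(R^2W')'=pcW'+p\int_{D_c}\partial_1(\xi_1u)+\int_{D_c}\operatorname{div}(\xi_1^2\nabla u)=pcW'+pW+J,$$
where
$$J(c)=\int_{D_c}\big\{\xi_1^2\Delta u+(p+2)\xi_1\partial_1u\big\}=\int_{D_c}\xi_1^2\,\Lambda u(\xi,\bar\xi)\,d\xi .$$
Equivalently, $(R^{2-p}W')'=R^{-p}(pW+J)$. The function $W_0$ solves the same equation with $J=0$. Therefore
$$\big\{R^{2-p}(W'W_0-WW_0')\big\}'=R^{-p}W_0J .$$

For $c<0$, the convex set $D_c$ lies in $\{|\xi|\le a,\ 0<\xi_1\le a^2/(2|c|)\}$. As $c\to-\infty$, it follows that $W,W_0=O(|c|^{-1})$ and $W',W_0'=O(|c|^{-2})$. So the expression in braces tends to zero. Integrating twice, we obtain
$$\Gamma_hu(-v,v)=\int_{-c_0}^{c_0}\frac{R(c)^{p-2}}{W_0(c)^2}\int_{-\infty}^c\frac{W_0(t)}{R(t)^p}\,J(t)\,dt\,dc .$$
The weights are positive and integrable, so Fubini's theorem gives (5.1) with a finite, nonzero measure $\nu$.

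For $u=\xi_1^2$ we have $\Lambda u(\xi,\bar\xi)=2p+6$. The mass of $\nu$ is thus $\Gamma_h[\xi_1^2](-v,v)/(2p+6)$. This is continuous and homogeneous of degree two in $(|v|,h)$. $\square$

Let $u$ be of class $C^3$ near $B(z,2h)$. The last term of $\Lambda u(\xi,\bar\xi)$ is $p+2$ times the mean of $\partial^2_{v/|v|}u$ over the segment $[\xi,\bar\xi]$. Hence
$$\Big|\frac{\Gamma_hu(z-v,z+v)}{h^2\gamma(|v|/h)}-L_{v/|v|}u(z)\Big|\le C(p)\,h\sup_{B(z,2h)}\|\nabla^3u\| .\tag{5.2}$$
Letting $h\to0$ with $v=he/2$, we see that
$$u\text{ smooth and gap-free}\quad\Longrightarrow\quad L_eu\le0\ \text{ for all unit vectors }e.\tag{5.3}$$

**Lemma 5.2.** *For $s>0$, the function $u(x)=(|x|^2+s^2)^{\beta/2}$ satisfies $\Lambda u(x,y)\ge0$ for all $x\ne y$.*

*Proof.* Put $A=(|x|^2+s^2)^{1/2}$ and $B=(|y|^2+s^2)^{1/2}$, and assume $A\ge B$. Let $P=A^{\beta-2}$ and $Q=B^{\beta-2}$. Then
$$\nabla u(x)=\beta Px,\qquad\Delta u(x)\ge\beta(p+\beta-2)P,$$
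and the same holds at $y$ with $Q$ in place of $P$. Also,
$$2\langle Px-Qy,x-y\rangle=(P+Q)|x-y|^2-(Q-P)(A^2-B^2).$$
Write $A/B=e^{2t}$. Since $2-\beta\ge1$ and $\tanh$ is concave on $[0,\infty)$,
$$\frac{Q-P}{Q+P}=\tanh\{(2-\beta)t\}\le(2-\beta)\tanh t=(2-\beta)\frac{A-B}{A+B}.$$
Together with $A-B\le|x-y|$, this gives
$$2\langle Px-Qy,x-y\rangle\ge(\beta-1)(P+Q)|x-y|^2 .$$
Consequently,
$$\Lambda u(x,y)\ge\beta\,\frac{P+Q}2\big\{p+\beta-2+(p+2)(\beta-1)\big\}=\beta\,\frac{P+Q}2\big\{(p+3)\beta-4\big\}=0 .\qquad\square$$

The next lemma removes the dependence of the tests on earlier steps. Let $\mathring T^{(k)}_{ij}$ be the statistic computed from the non-adaptive weights $\mathbf 1(|X_i-X_m|\le h_{k-1})$. For this statistic, $N_\wedge$ and $N_\vee$ count the other sample points in $I$ and in $U$.

**Lemma 5.3.** *The event $\mathsf{Cut}$ occurs if and only if, at some step $k$, some interior pair with $|X_i-X_j|\le h_k$ has $\mathring T^{(k)}_{ij}>\lambda$.*

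*Proof.* Suppose that there is no cut before step $k$, and let $(i,j)$ be interior at step $k$. If $X_m\in B(X_i,h_{k-1})$, then $(i,m)$ is interior at step $k-1$, so $w^{(k-1)}_{im}=1$. Otherwise this weight is zero. The same holds for $j$. Hence $T^{(k)}_{ij}=\mathring T^{(k)}_{ij}$. Both implications follow by looking at the first step at which the respective event occurs. $\square$

**Proof of Theorem 3.1.** A smooth concave function has $\Delta g\le0$ and $\langle\nabla g(x)-\nabla g(y),x-y\rangle\le0$. So $\Lambda g\le0$, and $g$ is gap-free by Lemma 5.1. Mollification extends this to every concave $g$. The terms with $s_m>0$ are gap-free by Lemmas 5.1 and 5.2, and $s_m=0$ is a uniform limit. The cone property gives the first claim.

For the second claim, fix a step and condition on an interior pair $X_i,X_j$ tested at that step. Then $U\subset V$, so $\theta\ge q$. Given the number $N_\vee$ of other points in $U$, the number in $I$ is binomial with parameter $\theta$. If $\mathring T^{(k)}_{ij}>\lambda$, then $\tilde\theta\le q\le\theta$ and
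$$N_\vee\mathcal K(\tilde\theta,\theta)\ge N_\vee\mathcal K(\tilde\theta,q)>\lambda.$$
By Chernoff's bound this has probability at most $e^{-\lambda}$; this step is the argument of EAS. A union bound and Lemma 5.3 finish the proof. $\square$

**Proof of Theorem 3.2.** We prove (3.1) by a standard barrier argument. By mollifying and slightly decreasing $R$, we may assume that $f$ is smooth and gap-free near $B(x,R)$. We may also assume $f(x)>0$.

For $0<\alpha<\beta$ let $\varphi(y)=f(x)\{1-(|y-x|/R)^\alpha\}$. At $y\ne x$, with $e=(y-x)/|y-x|$,
$$L_e\varphi(y)=f(x)R^{-\alpha}\alpha\,\{4-(p+3)\alpha\}\,|y-x|^{\alpha-2}>0 .$$
The difference $f-\varphi$ is nonnegative at $x$ and on $\partial B(x,R)$. At a negative minimum we would have $\nabla^2f\ge\nabla^2\varphi$, and hence $L_ef>0$. This contradicts (5.3). So $f\ge\varphi$, and letting $\alpha\uparrow\beta$ gives (3.1).

Apply (3.1) with $x=\ell e$, $y=0$ and $R=1-\ell$. This gives
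$$\varepsilon_p(\ell)\le\{\ell/(1-\ell)\}^\beta\le2\ell^\beta.$$

For the lower bound, consider
$$u(x)=2(1+\ell^2)^{\beta/2}-|x-\ell e|^\beta-|x+\ell e|^\beta .$$
This function is gap-free by Theorem 3.1. It is nonnegative on the unit ball because $t\mapsto t^{\beta/2}$ is concave. Its maximum over $e^\perp$ is attained at the origin. Therefore
$$\varepsilon_p(\ell)\ge1-\frac{u(0)}{u(\ell e)}=\frac{(2-2^\beta)\,\ell^\beta}{2(1+\ell^2)^{\beta/2}-(2\ell)^\beta}.$$
The denominator is at most $2+\beta\ell^2-2\ell\le2$, and $2-2^\beta\ge2-2^{4/5}>1/4$. This proves $\varepsilon_p(\ell)\ge\ell^\beta/8$. Finally, the fraction tends to one as $\beta\to0$, and $\varepsilon_p(\ell)\le1$ always. $\square$

**Proof of Theorem 3.3.** Let
$$g_s(x)=(|x-\ell e|^2+s^2)^{\beta/2}+(|x+\ell e|^2+s^2)^{\beta/2}.$$
On $\mathcal C_\pm$, the distances to the two centres are at most $0.1\ell$ and $2.1\ell$. Power means increase with their order, and $\beta\le0.8$. Since $\{(0.1^{0.8}+2.1^{0.8})/2\}^{1/0.8}<0.985$, we can fix $s>0$ so small that
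$$g_s\le2(0.985\,\ell)^\beta\ \text{ on }\mathcal C_\pm,\qquad g_s\le4\ \text{ on }V.$$
On $G$ we have
$$|x-\ell e|\,|x+\ell e|\ge\ell^2-\langle x,e\rangle^2\ge0.99\,\ell^2.$$
The inequality of arithmetic and geometric means then gives $g_s\ge2(0.99\,\ell)^\beta$ on $G$.

Let $f$ be proportional to $8-g_s$ on $V$. Its values differ by a factor of at most two. It belongs to $\mathcal F(\ell,c_1\ell^\beta)$ with $c_1=(0.99^\beta-0.985^\beta)/4$, and it is smooth and gap-free on $V$. Theorem 3.1 gives the first claim for any $c\le c_1$.

For the second claim take $c=c_1/2$. If $\varepsilon\le c_1\ell^\beta$, the same density works. Otherwise $\varepsilon\le c\,\varepsilon^*$ implies $n\ell^p\varepsilon^2\le\lambda$. In that case let $f$ be proportional to $1+2\varepsilon\mathbf 1_{\mathcal C_+\cup\mathcal C_-}$ on $V$. Since $\varepsilon\le1/2$, we have $f\in\mathcal F(\ell,\varepsilon)$. Its $\chi^2$-divergence from the uniform law on $V$ satisfies
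$$\chi^2\le8\varepsilon^2(\ell/10)^p\le\lambda/(4n).$$
Under the uniform law, Theorem 3.1 gives $\mathbb P_0(\mathsf{Cut})\le e^{-3\lambda/4}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_f(\mathsf{Cut})\le\big\{\mathbb P_0(\mathsf{Cut})\,(1+\chi^2)^n\big\}^{1/2}\le e^{-\lambda/4}\le1/n .\qquad\square$$

The upper bound needs a version of Theorem 3.2 that tolerates violations of the null hypothesis below the noise level.

Fix a smooth, radial, log-concave probability density $\sigma$ supported in $B(0,1/2)$. Write $\sigma_r=r^{-p}\sigma(\cdot/r)$, and let
$$\rho=\sigma*\sigma_{1/2}*\sigma_{1/4}*\cdots.$$
The density $\rho$ is smooth and supported in $B(0,1)$. It is radial and log-concave, hence radially nonincreasing. For a bounded function $u$ put $u_r=u*\rho_r$, where $\rho_r=r^{-p}\rho(\cdot/r)$. The reason for this choice of kernel is the identity
$$u_r=\sigma_r*u_{r/2}.\tag{5.4}$$

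Let $\Omega=\{|x|<1/2\}$ and $\eta(r)=\eta_0r^{-p/2}$ with $\eta_0>0$. Given $u$ and $A>0$, call a radius $h$ *good* if
$$\int_{B(z,h)}\int_{h/4\le|v|\le h/2}\big[\Gamma_hu(y-v,y+v)\big]_+\,dv\,dy\le A\,h^{2p}\eta(h)\tag{5.5}$$
for every $z$ with $B(z,3h)\subset\Omega$.

**Lemma 5.4.** *Let $|u|\le A$ and $0<h_*\le1$. Suppose that every interval $[t/2,t]$ with $0<t\le h_*$ contains a good radius. Then*
$$r^2\|\nabla^2u_r(x)\|\le C\{r^\beta+\eta(r)\}\qquad\text{for }|x|\le1/4,\ 0<r\le1/8,$$
*where $C$ depends only on $p$, $A$ and $h_*$.*

The proof is in the Appendix.

**Proof of Theorem 3.4.** Take
$$u=f,\qquad\eta(r)=\sqrt{\lambda/(nr^p)},\qquad h_*=\min\{\bar h/2,(b-1)/8\}.$$
Let $A\ge2/|V|$ be a large constant depending only on $p$. Every interval $[t/2,t]$ with $t\le h_*$ contains a number $b^{k-1}h_0$ with $k\in\mathbb Z$.

Suppose that all such numbers up to $h_*$ are good. For $r=\ell/10$ we have $u_r(\pm\ell e)\ge f_1$ and $u_r(0)\le(1-\varepsilon)f_1$. Lemma 5.4 gives
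$$2\varepsilon f_1\le u_r(\ell e)+u_r(-\ell e)-2u_r(0)\le\ell^2\sup_{|x|\le\ell}\|\nabla^2u_r(x)\|\le C'\varepsilon^*,$$
with $C'=C'(p,b,\bar h)$. Since $f_1\ge1/(2|V|)$, this is impossible when the constant in the theorem is large enough.

So (5.5) fails for some $h=b^{k-1}h_0\le h_*$ and some $z$. Write $\eta=\eta(h)$. In the rest of the proof, the constants $c,C$ depend only on $p$ and not on $A$.

The domain of integration in (5.5) has volume $Ch^{2p}$, and $|\Gamma_hf|\le2/|V|$. Hence $A\eta\le C$. Since $nh^p=\lambda/\eta^2$, this implies
$$nh^p\ge cA^2\lambda,\qquad A\eta\,nh^p\ge cA^2\lambda .\tag{5.6}$$
For large $A$ we get $h>n^{-1/p}$, so $k\ge1$. Also $k\le K$, because $h<\bar h$. Thus $h=h_{k-1}$ is the radius of the balls used at step $k$. Since $h_0+\dots+h_{k-1}\le bh/(b-1)\le1/4$, every pair of points in $\Omega$ is interior at that step.

*Some pair of sample points has a gap.* Let $Z$ be the set of pairs $(x,y)\in B(z,2h)^2$ with $0<|x-y|\le h$ and $\Gamma_hf(x,y)\ge c'A\eta$. For a small enough $c'=c'(p)$, the pairs outside $Z$ contribute at most $Ah^{2p}\eta/2$ to the integral in (5.5). As $\Gamma_hf$ is bounded, it follows that $|Z|\ge cA\eta h^{2p}$.

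Except with probability $e^{-cnh^p}$, at least $cnh^p$ sample points fall in $B(z,2h)$. Given their indices, these points are i.i.d. with a density of at least $ch^{-p}$ on that ball. Split them into disjoint pairs. Each pair lies in $Z$ with probability at least $cA\eta$, independently of the others. By (5.6), some pair lies in $Z$ except with probability $2e^{-cA^2\lambda}$.

*Such a pair is rejected.* Condition on $(X_i,X_j)\in Z$, and let
$$\zeta=\sum_{m\ne i,j}\big\{q\mathbf 1_U(X_m)-\mathbf 1_I(X_m)\big\}=N_\vee(q-\tilde\theta),$$
where the counts are non-adaptive. Each summand is at most one in absolute value. Its variance is at most $Ch^p$, and its mean is
$$|I|\,\Gamma_hf(X_i,X_j)\ge cA\eta h^p.$$
By Bernstein's inequality and (5.6), we have $\zeta\ge cA\eta nh^p$ and $N_\vee\le Cnh^p$, except with probability $2e^{-cA^2\lambda}$. On this event, Pinsker's inequality gives
$$\mathring T^{(k)}_{ij}\ge2\zeta^2/N_\vee\ge cA^2\lambda .$$

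Choose $A$ so that $cA^2>1$ in all these bounds. A union bound over the pairs and Lemma 5.3 give
$$\mathbb P(\mathsf{Cut})\ge1-4n^2e^{-\lambda}\ge1-1/n .\qquad\square$$

## 6 Conclusion

In dimension two and above, the test of "no gap" lets concavity in some directions compensate for a valley in another. Away from the boundary, this gives AWC a propagation property well beyond concave densities. It also hides holes of depth $\ell^{4/(p+3)}$ at every sample size, and this order is exact. Because the null hypothesis is true in these examples, a different choice of radii or a more powerful test of the same hypothesis cannot help. Detecting such holes by interior tests requires a different hypothesis.

## Appendix A. Technical proofs

We first record two properties of exact supersolutions. Matrix norms are operator norms.

**Lemma A.1.** *Let $\varphi$ be smooth, with $L_e\varphi\le0$ on $B(x,R)$ for all unit vectors $e$. Then $\|\nabla^2\varphi\|\le-2\Delta\varphi$ on this ball, and*
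$$s\mapsto s^{2-\beta}\,\big((-\Delta\varphi)*\rho_s\big)(x)$$
*is nondecreasing on $(0,R]$.*

*Proof.* Put $\mu=-\Delta\varphi$. The largest eigenvalue of $\nabla^2\varphi$ is at most $\mu/(p+2)$ and at least $-\mu/p$. This forces $\mu\ge0$. The smallest eigenvalue is at least $-\mu-(p-1)\mu/(p+2)\ge-2\mu$. This proves the first claim.

Let $m(s)$ be the mean of $\varphi$ over $\partial B(x,s)$. Averaging $L_e\varphi(x+se)\le0$ over $e$ gives
$$(p+3)\,m''(s)+(p-1)\,m'(s)/s\le0.$$
Since $1-\beta=(p-1)/(p+3)$, the function $-s^{1-\beta}m'(s)$ is nondecreasing. By the divergence theorem, this function equals $s^{2-\beta}/p$ times the mean of $\mu$ over $B(x,s)$. The kernel $\rho$ is a mixture of uniform densities on centred balls, so the second claim follows. $\square$

**Proof of Lemma 5.4.** We use an iteration over dyadic scales of Campanato type. The errors must be summable over the scales, since otherwise the exact exponent $\beta$ would be lost. Constants depend only on $p$, $A$ and $h_*$.

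For $x\in\Omega$ and $0<r<d(x)=1/2-|x|$, define
$$H(x,r)=r^2\|\nabla^2u_r(x)\|,\qquad S(x,r)=-r^2\Delta u_r(x),\qquad\omega(x,r)=\Big(\frac r{d(x)}\Big)^\beta+\eta(r).$$
Since $|u|\le A$, both $H$ and $|S|$ are bounded by a constant. Since $\eta_0>0$, the number
$$M=\max\{1,\ \sup H/\omega\}$$
is finite. It suffices to prove $M\le C$.

*Step 1: bounds on derivatives.* Put $c_0=h_*/20$. Fix $x$ and $r\le c_0d(x)$, and let $Y=M\omega(x,r)$. For $y\in B(x,10r)$ we have $d(y)\ge d(x)/2$. So for such $y$ and $s\le r$,
$$H(y,s)\le2Y(r/s)^{p/2}.$$
By (5.4), a third derivative can be placed on $\sigma_s$. Hence
$$s^2\|\nabla^2u_s(y)\|+s^3\|\nabla^3u_s(y)\|\le CY(r/s)^{p/2}\qquad\text{for }y\in B(x,8r),\ s\le2r.\tag{A.1}$$

*Step 2: an approximate supersolution.* Let $0<\tau\le1$, and put $\delta=\tau r$ and $t=\tau^{p+3}$. Choose a good radius $h\in[t\delta/2,t\delta]$. Fix $y\in B(x,2r)$ and a unit vector $e$.

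The functional $\Gamma_h$ commutes with convolution, and $\rho_\delta\le C\delta^{-p}$. Cover $B(y,\delta)$ by $C(\delta/h)^p$ balls of radius $h$ centred in it, and apply (5.5) to each. This gives
$$\int_{h/4\le|v|\le h/2}\big[\Gamma_hu_\delta(y-v,y+v)\big]_+\,dv\le Ch^p\eta(h).$$
The vectors in this shell whose direction $e'=v/|v|$ satisfies $|e'-e|\le t$ fill a volume of at least $ct^ph^p$. For one of them, therefore,
$$\Gamma_hu_\delta(y-v,y+v)\le Ct^{-p}\eta(h).$$
Apply (5.2) to this vector. The function $\gamma$ is bounded below on $[1/4,1/2]$, and $|L_eu_\delta-L_{e'}u_\delta|\le Ct\|\nabla^2u_\delta\|$. With (A.1) we obtain
$$\begin{aligned}r^2L_eu_\delta(y)&\le Cr^2\Big\{\frac{t^{-p}\eta(h)}{h^2}+h\sup_{B(y,2h)}\|\nabla^3u_\delta\|+t\|\nabla^2u_\delta(y)\|\Big\}\\&\le Ct^{-p}(t\tau)^{-2-p/2}\eta(r)+Ct\tau^{-2-p/2}Y\\&\le C\{\tau^{-N}\eta(r)+\tau Y\},\end{aligned}$$
where $N=p(p+3)+(p+4)(2+p/2)$.

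Put $a=1/(N+1)$ and choose $\tau=(\eta(r)/Y)^a$. This is at most one because $\eta(r)\le Y$. The two terms in the last bound are then equal, so
$$r^2L_eu_\delta\le C_1\tau Y\qquad\text{on }B(x,2r),\text{ for all }e.$$

*Step 3: comparison of two scales.* Since $L_e|y|^2=4p+4$, the function
$$\varphi(y)=u_\delta(y)-C_1\tau Y|y|^2/r^2$$
satisfies the hypothesis of Lemma A.1 on $B(x,2r)$. For $s\in\{r,2r\}$, the bound (A.1) on $\nabla^3u_s$ gives
$$(\nabla^2\varphi*\rho_s)(x)=(\nabla^2u_s*\rho_\delta)(x)+O(\tau Y/r^2)=\nabla^2u_s(x)+O(\tau Y/r^2).$$
Write
$$E(r)=\tau Y=\eta(r)^a\{M\omega(x,r)\}^{1-a}.$$
The two statements of Lemma A.1 now give, for every $r\le c_0d(x)$,
$$H(x,r)\le2S(x,r)+CE(r),\qquad S(x,r)\le2^{-\beta}S(x,2r)+CE(r).\tag{A.2}$$

*Step 4: iteration.* Let $r\le c_0d(x)$, and let $J$ be the first integer with $2^Jr>c_0d(x)$. For $0\le j<J$,
$$\omega(x,2^jr)\le2^{j\beta}\omega(x,r),\qquad\eta(2^jr)\le2^{-jp/2}\omega(x,r).$$
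Therefore
$$2^{-j\beta}E(2^jr)\le2^{-ja(\beta+p/2)}M^{1-a}\omega(x,r),$$
and the right side is summable in $j$. Iterate (A.2), and use $|S|\le C$ together with $2^{-J\beta}\le C\omega(x,r)$. We find
$$H(x,r)\le C2^{-J\beta}+C\sum_{j=0}^{J-1}2^{-j\beta}E(2^jr)\le CM^{1-a}\omega(x,r).$$

For $r>c_0d(x)$ the same final bound holds, because $H\le C$ and $\omega\ge c_0^\beta$. Taking the supremum gives $M\le CM^{1-a}$. Since $M$ is finite, $M\le C^{1/a}$. For $|x|\le1/4$ we have $d(x)\ge1/4$, and the lemma follows. $\square$
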